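\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{as}{Assumption}

\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbF}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mW}{\mathcal{W}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rt}{root}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Recovering d-Separation in Linear Time Series without Faithfulness: A History based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

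\begin{document}
\maketitle

\begin{abstract}
Constraint-based causal discovery treats conditional independence as evidence of d-separation. For static linear models this is valid for almost all parameters. The argument does not extend to stationary time series, whose coefficients are shared across time, and it has not been known whether almost every such process determines its own d-separation relations. We prove that it does for linear models in which each observed series depends on its previous value. Lags, feedback between series, acyclic instantaneous effects and hidden series are otherwise arbitrary. Ordinary independence tests do not suffice: on a model with one observed and one hidden series, the FCI algorithm with exact tests denies a direct causal link for almost every parameter. We replace the test by one that extends the queried variables to their entire histories, inverts the covariance, and searches for a path that avoids the conditioning set. Outside one null set of parameters, this test answers every finite d-separation query correctly. Individual entries of the inverse can still vanish for all parameters. The proof shows that these cancellations never destroy every path, using the irreducibility over the reals of a Gram determinant. The test takes polynomial time and obeys a finite sample bound. With it, every algorithm that is correct given a d-separation oracle becomes strongly consistent from a single Gaussian trajectory, for almost all parameters.
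\end{abstract}

\section{Introduction and literature survey}
The PC and FCI algorithms reconstruct causal structure from answers to d-separation queries, and FCI does so in the presence of hidden variables \cite{sgs,zhang}. In practice each query is answered by a conditional independence test. This requires faithfulness, the assumption that every independence comes from a d-separation. Its standard justification is that the unfaithful parameters of a linear Gaussian or discrete network have measure zero \cite{sgs,meek}. Similar results are now available for many other families \cite{boeken}.

The same approach is widely applied to time series, with one node for each series at each time. Examples are tsFCI \cite{entner}, SVAR-FCI \cite{malinsky}, PCMCI$^+$ \cite{runge} and LPCMCI \cite{lpcmci}; the graphs that can be learned in this way are characterized in \cite{gerhardus}. All these methods assume faithfulness, but the measure zero argument no longer supports it. That argument isolates one connecting path by switching off the other edges. Under stationarity an edge cannot be switched off without its time shifts. This obstacle is raised for discrete dynamic Bayesian networks in \cite{dbn}, where the corresponding statement is left open. Conditions for faithfulness of VARMA processes are studied in \cite{gonzalez}. For static Gaussian models, \cite{boege} shows that sharing both coefficients and variances can force an independence for every parameter.

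Another line of work treats a whole series as one node. The inverse spectral density, or equivalently the multivariate Wiener filter, then gives an undirected graph on the series \cite{dahlhaus,materassi}. The closest result to ours is that of Reiter, Wahl, Gerhardus and Runge \cite{reiter}. They prove that d-separation between whole series is generically determined by the spectrum when the graph on the series is acyclic. The algorithms above need more, since their queries concern individual time points, and their graphs may have feedback between series.

This article answers the resulting question: \emph{does almost every stationary linear process determine the d-separations of its time-resolved graph, and can they be computed from data?} Our only structural assumption is that each observed series has its previous value as a parent. We first show that the usual tests fail in this class, and that the failure leads FCI to a false causal conclusion. We then give a different test and prove that it decides d-separation for almost all parameters. Finally, we bound its running time and its estimation error. To our knowledge, this is the first guarantee for almost all parameters of complete constraint-based discovery in stationary linear time series with hidden components.

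The proof uses the moralization criterion \cite{lauritzen}, the expansion of covariances along treks \cite{treks}, and the Newton polygon method for irreducibility \cite{gao}. Its main step is to show that each connected group of unconditioned ancestors creates a single irreducible pole, which cannot be shared by the two sides of an independence.

\emph{Notations:} $M_{AB}$ is the block of a matrix or operator $M$ with rows $A$ and columns $B$; $\adj M$ is the adjugate; $e_x$ is a coordinate vector; $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise; $F\not\equiv0$ means that $F$ is not identically zero. Null sets refer to Lebesgue measure. We repeatedly use that a non-zero real-analytic function on a connected open set vanishes only on a null set.

\section{Preliminaries}
\subsection{Linear Time Series Model}
Let $V$ be a finite set of series. Let $E$ be a finite set of \emph{links} $(u,v,\ell)$ from $u$ to $v$ with lag $\ell\ge0$, where the links of lag zero form no directed cycle. The model is
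\begin{align}\label{eq:model}
X_v(t)=\sum_{(u,v,\ell)\in E}a_{uv\ell}\,X_u(t-\ell)+\varepsilon_v(t),\qquad v\in V,\ t\in\mbZ .
\end{align}
The $\varepsilon_v(t)$ are centered and mutually uncorrelated, with variance $\omega_v>0$. Let $H(z)$ be the matrix with entries $H_{vu}(z)=\sum_\ell a_{uv\ell}z^\ell$. The parameter space $\Theta$ consists of all $\theta=(a,\omega)$ with $\det(I-H(z))\ne0$ for $|z|\le1$, and $X$ is the stationary solution. Its covariance $\Gamma$ is a bounded positive operator on $\ell^2(V\times\mbZ)$ with a bounded inverse. Some series are \emph{observed} and the others are \emph{hidden}.

\begin{as}\label{as:loop}
Every observed series $v$ has the self-loop $(v,v,1)\in E$.
\end{as}

\subsection{Graph definitions}
The graph $G$ has nodes $V\times\mbZ$ and an edge $(u,t-\ell)\to(v,t)$ for every link $(u,v,\ell)$ and every $t$. It is acyclic. We write $X_x=X_v(t)$ and $x^+=(v,t+1)$ for $x=(v,t)$. Every node counts as its own ancestor.

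A \emph{walk} may traverse edges in either direction and may repeat nodes. An interior position of a walk is a \emph{collider} if both adjacent edges point into it. Nodes $i,j\notin K$ are \emph{d-connected} given $K$ if some walk between them has all its colliders in $K$ and all its other positions outside $K$. Otherwise they are \emph{d-separated}. This is equivalent to the usual definition by paths. A \emph{query} $(i,j,K)$ consists of two distinct observed nodes and a finite set $K$ of other observed nodes.

\subsection{Wiener projections on a history}
For any set $A$ of nodes, let $J_A=(\Gamma_{AA})^{-1}$. The coefficient of $X_y$ in the Wiener (least squares) projection of $X_x$ on $X_{A\setminus\{x\}}$ is $-J_A(x,y)/J_A(x,x)$. The \emph{concentration graph} of $A$ joins $x\neq y$ when $J_A(x,y)\ne0$.

\begin{defn}[History]
A history is a set $A=\{(v,t):v\in O,\ t\le t_v\}$, where $O$ is a set of observed series and $t_v\in\mbZ$. The history of a query $(i,j,K)$ is the smallest history containing $\{i,j\}\cup K$.
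\end{defn}
Different series in a history may end at different times. The concentration graph of a history depends only on the autocovariances of the observed series.

\section{Main Results}
\subsection{Exact Independence Tests Mislead FCI}
\begin{prop}\label{prop:fci}
Let $Z$ be hidden white noise, let the noises be Gaussian, and let the observed series be
\[
Y_t=aY_{t-1}+bZ_{t-1}+cZ_{t-3}+\varepsilon_t .
\]
For every parameter, $Y_2$ and $Y_5$ are independent given $(Y_1,Y_3)$, although no set of observed nodes d-separates them. For almost every parameter, FCI with exact independence tests on $Y_1,\dots,Y_5$ concludes that $Y_4$ is not an ancestor of $Y_5$.
\end{prop}
\textbf{Proof:} See Appendix \ref{app:examples}.

The model satisfies Assumption \ref{as:loop}. The offending conditioning set precedes $Y_5$, so forbidding tests that condition on the future does not remove the independence.

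\subsection{Reading d-Separation from the History of a Query}
\begin{theorem}\label{thm:main}
Under Assumption \ref{as:loop}, there is a null set $\Theta_0\subset\Theta$ such that the following hold for every query $(i,j,K)$ and its history $A$.
\begin{enumerate}
\item[(a)] If $i$ and $j$ are d-separated given $K$, then for every $\theta\in\Theta$, every path from $i$ to $j$ in the concentration graph of $A$ meets $K$.
\item[(b)] If $i$ and $j$ are d-connected given $K$, then for every $\theta\in\Theta\setminus\Theta_0$, some such path avoids $K$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} See Appendix \ref{app:main}.

We call the search for such a path the \emph{history test}. It uses no knowledge of the links, the lags or the number of hidden series, which gives the following consequence.

\begin{cor}
Suppose that two models satisfying Assumption \ref{as:loop} have the same observed autocovariances, and that each has its parameter outside its null set $\Theta_0$. Then they agree on every d-separation query.
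\end{cor}

Part (a) of Theorem \ref{thm:main} is an application of moralization. Part (b) rests on the next result, which says that parameter sharing cannot create an independence involving a whole history.

\begin{theorem}\label{thm:split}
Under Assumption \ref{as:loop}, let $A$ be a history, let $K\subset A$ be finite, and let $S,S'$ partition $A\setminus K$. Suppose that $J_A(x,y)=0$ for all $x\in S$, $y\in S'$ and $\theta\in\Theta$. Then every node of $S$ is d-separated from every node of $S'$ given $K$.
\end{theorem}
\textbf{Proof:} See Appendix \ref{app:split}.

\subsection{Why Single Wiener Coefficients Are Not Enough}
One might hope to prove Theorem \ref{thm:split} by showing that the concentration graph has every edge that d-separation permits. This is false, and for the same reason the theorem fails for infinite $K$.

\begin{prop}\label{prop:edge}
There are a model satisfying Assumption \ref{as:loop}, a history $A$, and nodes $x,y\in A$ that are d-connected given $A\setminus\{x,y\}$, such that $J_A(x,y)=0$ for every parameter.
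\end{prop}
\textbf{Proof:} See Appendix \ref{app:examples}.

The difficulty comes from nodes that lie after the end of their own series in $A$ but are ancestors of another series in $A$. These nodes are averaged out, yet they share parameters with nodes that are conditioned on. Averaging them out makes $J_A$ a rational function of the coefficients. We prove that each connected group of them contributes an irreducible denominator, and that this denominator cannot cancel if both $S$ and $S'$ are adjacent to the group.

\section{Complexity Analysis of the History Test}
\subsection{Computational Complexity}
Let $t_0$ be the earliest time in a query, and let $A_m$ be the part of its history at times $t\ge t_0-m$. Given a trajectory of length $T$, Algorithm \ref{alg:test} inverts the sample covariance of $A_{2m}$, thresholds the result $\widehat J$ at level $\tau$, and searches for a path in $A_m\setminus K$. Suppose that the query involves $q$ series and spans $s$ time steps, so that $r:=|A_{2m}|\le q(2m+s)$. The autocovariances cost $O(q^2T\log T)$ operations by the fast Fourier transform and can be reused between queries. The inversion costs $O(r^3)$ and the search $O(r^2)$.

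\subsection{Sample Complexity Analysis}
\begin{theorem}\label{thm:sample}
Suppose that the noises are jointly Gaussian, all lags are at most $p\geq1$, and $M^{-1}I\preceq\Gamma\preceq MI$. Let $0<\tau\le1$, $m\ge pM^2\log(4M^3/\tau)$ and $T\ge2r$. Then, for an absolute constant $c>0$,
\[
\mathbb P\Big(\max_{x,y\in A_m}|\widehat J(x,y)-J_A(x,y)|\le\tau\Big)\ \ge\ 1-2r^2\exp\Big(-\frac{cT\tau^2}{M^6r^2}\Big).
\]
Take $m=\lceil\log^2T\rceil$ and $\tau=T^{-1/4}$. Under Assumption \ref{as:loop}, for every $\theta\in\Theta\setminus\Theta_0$ and every query, almost surely Algorithm \ref{alg:test} is correct for all sufficiently large $T$.
\end{theorem}
\textbf{Proof:} See Appendix \ref{app:sample}.

A finite window of observed nodes admits only finitely many queries. Hence, under the assumptions of Theorem \ref{thm:sample}, any algorithm run on that window with the history test almost surely eventually returns the output it would give with a d-separation oracle. For FCI this is the complete partial ancestral graph of the window \cite{zhang}. This applies in particular to the model of Proposition \ref{prop:fci}.

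\section{Limitations and Future Works}
Assumption \ref{as:loop} is used in both directions of Theorem \ref{thm:main}. Without it, a history can contain non-ancestors of the query, and conditioning on them can open colliders. We have not determined whether d-separation is generically identifiable in that case. The guarantee is also pointwise in $\theta$: the required sample size depends on the weakest edge of a connecting path, and we give no uniform lower bound on it. Nonlinear models and the empirical performance of the test remain to be studied.

\section*{Conclusions}
Stationarity can force independences that lead causal discovery to false conclusions. For linear time series whose observed components have self-loops, the autocovariances nevertheless determine all finite d-separation statements for almost every parameter. One matrix inversion and one path search answer each query, so existing algorithms can be kept and only their test needs to change.

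\newpage
\appendix
\section*{Appendix}
\textbf{Table of Contents}
\begin{itemize}
\item The history test -- Appendix \ref{app:alg}
\item Proofs of Propositions \ref{prop:fci} and \ref{prop:edge} -- Appendix \ref{app:examples}
\item Proof of Theorem \ref{thm:main} -- Appendix \ref{app:main}
\item Proof of Theorem \ref{thm:split} -- Appendix \ref{app:split}
\item Proof of Theorem \ref{thm:sample} -- Appendix \ref{app:sample}
\end{itemize}

\section{The History Test}\label{app:alg}
\begin{algorithm}[H]
\caption{History test}\label{alg:test}
\textbf{Input:} observed series at times $1,\dots,T$; query $(i,j,K)$; depth $m$; threshold $\tau$\\
\textbf{Output:} ``separated'' or ``connected''
\begin{enumerate}
\item Form the history $A$ of the query and its truncations $A_m\subset A_{2m}$.
\item Form $\widehat\Gamma$ on $A_{2m}$, estimating $\Cov(X_u(t+k),X_v(t))$, $k\ge0$, by $\frac1{T-k}\sum_{t=1}^{T-k}X_u(t+k)X_v(t)$.
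\item Set $\widehat J=\widehat\Gamma^{-1}$. If $\widehat\Gamma$ is singular, return ``connected''.
\item Join distinct $x,y\in A_m\setminus K$ when $|\widehat J(x,y)|>\tau$.
\item Return ``connected'' if this graph has a path from $i$ to $j$, and ``separated'' otherwise.
\end{enumerate}
\end{algorithm}

\section{Proofs of Propositions \ref{prop:fci} and \ref{prop:edge}}\label{app:examples}
\subsection{Proof of Proposition \ref{prop:fci}}
Let $\eta_t=Y_t-aY_{t-1}$. Its autocovariance is $\gamma=bc\,\omega_Z$ at lags $\pm2$ and zero at all other non-zero lags. Put $R=(1+a^2)Y_2-aY_1-aY_3$. This filter has frequency response $|1-az|^2$ on $|z|=1$, which cancels the denominator of the spectral density of $Y$. Hence $\Cov(R,Y_t)=\Cov(\eta_2,\eta_t)$, which is zero for $t=1,3,5$. So $R/(1+a^2)$ is the residual of $Y_2$ on $(Y_1,Y_3)$, and it is uncorrelated with $Y_5$. This proves the independence. The path $Y_2\to Y_3\leftarrow Z_2\to Y_5$ is open when $Y_3$ or $Y_4$ is conditioned on, and $Y_2\to Y_3\to Y_4\to Y_5$ is open otherwise.

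Partial covariances are analytic in the parameters. Given any set, the partial correlation of a pair at lag one is $a+O(a^2)$ when $\gamma=0$. The partial covariance of a pair at lag two is $\gamma+O(\gamma^2)$ when $a=0$. Thus, for almost every parameter, FCI keeps all edges at lags one and two. In particular $Y_1$ and $Y_3$ stay adjacent to $Y_2$, so the edge between $Y_2$ and $Y_5$ is removed.

Let $4\in K\subseteq\{1,3,4\}$, and let $R_K=Y_2-\sum_k\beta_kY_k$ be the residual of $Y_2$ on $Y_K$, with $\beta_k=0$ for $k\notin K$. Then
\[
\Cov(R_K,Y_5)=\Cov(R_K,\eta_5)=-\gamma(\beta_3+a\beta_4).
\]
When $\gamma=0$ and $a\neq0$, the series $Y$ is Markov. Then $\beta_3\ne0=\beta_4$ if $3\in K$, and $\beta_3=0\ne\beta_4$ otherwise. So the covariance is non-zero for almost every parameter, and the recorded separating set omits $Y_4$. FCI therefore orients the unshielded triple $(Y_2,Y_4,Y_5)$ as a collider. The arrowhead at $Y_4$ on its edge with $Y_5$ asserts that $Y_4$ is not an ancestor of $Y_5$. \done

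\subsection{Proof of Proposition \ref{prop:edge}}
Let $Z,Z'$ be hidden white noises, and let
\begin{align*}
U_t&=d_1U_{t-1}+\eta^U_t, & \eta^U_t&=\varepsilon^U_t+b_1Z_{t-2}+b_2Z'_t,\\
W_t&=d_2W_{t-1}+fU_t+\eta^W_t, & \eta^W_t&=\varepsilon^W_t+b_3Z_t+b_4Z'_{t-2}.
\end{align*}
Let $A$ contain $U$ up to time $-1$ and $W$ up to time $0$. The nodes $U_{-4}$ and $W_0$ are d-connected given the rest of $A$, by $U_{-4}\to W_{-4}\leftarrow Z_{-4}\to U_{-2}\leftarrow Z'_{-2}\to W_0$.

The variables $\eta$ split into mutually uncorrelated chains $\dots,\eta^U_{t-4},\eta^W_{t-2},\eta^U_t,\dots$, in which only neighbors are correlated. By stationarity, their innovations with respect to the past therefore satisfy $\nu^U_t=\eta^U_t-\alpha\nu^W_{t-2}$ and $\nu^W_t=\eta^W_t-\alpha'\nu^U_{t-2}$ for constants $\alpha,\alpha'$. The projection of $W_0$ on the rest of $A$ is thus
\[
d_2W_{-1}+fd_1U_{-1}+f\alpha\,\eta^W_{-2}+\alpha'\eta^U_{-2}-\alpha\alpha'\,(f\eta^U_{-4}+\eta^W_{-4})+(\text{terms at times}\le-6).
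\]
Since $f\eta^U_{-4}+\eta^W_{-4}=W_{-4}-d_2W_{-5}-fd_1U_{-5}$, the coefficient of $U_{-4}$ is zero. \done

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
(a) Let $D$ be the set of all ancestors of $\{i,j\}\cup K$. By Assumption \ref{as:loop}, $A\subseteq D$. The moral graph of $D$ joins two nodes if they are adjacent in $G$ or have a common child in $D$. In a finite acyclic graph, d-separation is equivalent to separation of $i$ and $j$ by $K$ in this moral graph \cite{lauritzen}. The direction we need carries over to $G$: a moral path avoiding $K$, the common children it uses, and directed paths from these nodes to $\{i,j\}\cup K$ lie in a finite subgraph, in which $i$ and $j$ are then d-connected.

So $D\setminus K$ splits into parts $D_1\ni i$ and $D_2\ni j$ with no moral edge between them. Since $D$ contains the parents of its nodes, \eqref{eq:model} reads $X_D=\Lambda X_D+\varepsilon_D$, and $J_D=(I-\Lambda)^T\Cov(\varepsilon_D)^{-1}(I-\Lambda)$. Its off-diagonal entries are supported on the moral graph, so it is block diagonal on $D_1\cup D_2$. Now $J_A$ is the Schur complement of $J_D$ that eliminates $D\setminus A\subseteq D_1\cup D_2$. It therefore vanishes between $A\cap D_1$ and $A\cap D_2$.

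(b) The set $\Theta$ is open and connected. Indeed, replacing $a_{uv\ell}$ by $\lambda^\ell a_{uv\ell}$ preserves stability as $\lambda$ decreases from $1$ to $0$, and the remaining acyclic lag-zero coefficients can then be shrunk to zero. Operator inversion is analytic, so each $J_A(x,y)$ is real-analytic on $\Theta$. There are countably many triples $(A,x,y)$ with $A$ a history. Let $\Theta_0$ be the union of the zero sets of those $J_A(x,y)$ that are not identically zero. It is a null set.

Let $\theta\notin\Theta_0$, and suppose that every path from $i$ to $j$ in the concentration graph meets $K$. Let $S$ be the set of nodes reachable from $i$ without meeting $K$, and let $S'=A\setminus(K\cup S)$. The entries of $J_A$ between $S$ and $S'$ vanish at $\theta$, and hence on all of $\Theta$. Since $j\in S'$, Theorem \ref{thm:split} shows that $i$ and $j$ are d-separated given $K$. \done

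\section{Proof of Theorem \ref{thm:split}}\label{app:split}
\subsection{Setup}
Let $A=\{(v,t):v\in O,\ t\le t_v\}$. In this appendix, every series outside $O$ is called \emph{latent}, and we set $t_v=-\infty$ for it. The set of ancestors of $A$ is closed under backward time shifts. In series $v$ it therefore has the form $\{t\le\bar t_v\}$, with $t_v\le\bar t_v<\infty$. For $v\in O$, define the \emph{block}
\[
N_v=\{(v,t):t_v<t\le\bar t_v\},\qquad h_v=|N_v| .
\]
Let $N=\bigcup_{v\in O}N_v$ and $B=A\cup N$. The set $N$ is finite, and $B$ contains all its own ancestors in $O\times\mbZ$.

Fix $\omega_v=1$ for $v\in O$. For $v\in O$, let $d_v$ be the coefficient of the self-loop, and write the coefficient of every other link $e$ leaving $v$ as $f_vb_e$. Write the coefficient of a link $e$ leaving a latent series as $b_e$. We call $\phi=(f_v,d_v)_{v\in O}$ the \emph{variables}. The vector $\beta$ of all $b_e$ and all latent variances is the \emph{base point}. It ranges over a small open cube $\mW$ centered at zero.

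Substituting out the latent nodes gives $X_B=LX_B+\eta$. Here $L(y,x)$ sums the products of coefficients along directed paths from $x$ to $y$ with latent interior, and $\Cov(\eta)=I+\Xi$. The entry $\Xi(x,y)$ sums over pairs of directed paths from a common latent node to $x$ and to $y$, all of whose nodes except the last are latent. Each pair contributes the product of its coefficients times the noise variance of the common node. We write $x\leftrightarrow y$ if such a pair exists. This relation is invariant under time shifts.

Choose $\mW$ so small that these sums converge absolutely, with absolute row sums of $\Xi$ below $1/2$. Then $\langle u,u'\rangle=u^T(I+\Xi)^{-1}u'$ is an inner product on $\ell^2(B)$. It is analytic in $\beta$ and does not depend on $\phi$. For $x\in B$ in series $v$, column $x$ of $I-L$ is
\[
u_x=e_x-d_ve_{x^+}-f_vg_x ,
\]
where $e_{x^+}=0$ if $x^+\notin B$, and $g_x$ is finitely supported and depends only on $\beta$. For all $\beta\in\mW$ and all real $\phi$, define
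\[
P(x,y)=\langle u_x,u_y\rangle,\qquad \Delta=\det P_{NN}.
\]
The matrix $(I-L)_{NN}$ is unitriangular in a topological order, so $\Delta>0$ everywhere. Let $\mbF$ be the field of fractions of the real-analytic functions on $\mW$. The entry $P(x,y)$ lies in $\mbF[\phi]$ and involves only the variables of the series of $x$ and $y$. Moreover,
\begin{align}\label{eq:degree}
\deg_{f_v}P(x,y)\le[x\text{ is in series }v]+[y\text{ is in series }v].
\end{align}
When $\phi$ is small and the latent variances are positive, $P=J_B$, and $J_A$ is its Schur complement. By analyticity, the hypothesis of the theorem gives the following identity in $\mbF(\phi)$:
\begin{align}\label{eq:hyp}
P(x,y)=P_{xN}P_{NN}^{-1}P_{Ny}\qquad(x\in S,\ y\in S').
\end{align}

\subsection{No cancellation on an ancestral set}
A \emph{collider walk} in $B$ is a walk between distinct nodes of $B$ whose interior positions are either colliders in $B$ or latent non-colliders.

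\begin{lemma}\label{lem:ancestral}
If a collider walk in $B$ joins $x$ and $y$, then $P(x,y)\not\equiv0$.
\end{lemma}
\textbf{Proof:} Expand $P=(I-L)^T\sum_{k\ge0}(-\Xi)^k(I-L)$ as a power series. The terms of $P(x,y)$ correspond to the collider walks from $x$ to $y$. A walk that is cut into $k$ segments by its visits to $B$ has sign $(-1)^k$. Exactly $2k$ of its edge ends lie in series of $O$, and this number is determined by the monomial of the walk. So walks with the same monomial have the same sign. \done

Let $\mM$ be the graph on $B$ that joins $x\ne y$ when $P(x,y)\not\equiv0$. A \emph{component} is a connected component of $\mM$ restricted to $N$. The self-loops make each block connected, so components are unions of blocks. Thus $P_{NN}$ is block diagonal, and $\Delta=\prod_\mC\Delta_\mC$ with $\Delta_\mC=\det P_{\mC\mC}$. Different $\Delta_\mC$ involve disjoint sets of variables.

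\subsection{Irreducibility in the variables of one block}
We first construct base points at which everything can be computed. Let $v$ be any series, latent or not, with $t_v<\bar t_v$. The node $(v,\bar t_v)$ has a child that is an ancestor of $A$. By maximality of $\bar t_v$, this child is $(w,\bar t_w)$ for some $w$. Choose one such link and call it the \emph{witness link} of $v$. Since $G$ is acyclic, the witness links form no directed cycle on the series.

A \emph{forest point} is a base point at which $b_e\ne0$ for the witness links and all other coordinates vanish. At a forest point $\Xi=0$. If $h_v\ge1$, the witness links lead from $v$, possibly through latent series, to a next series $v'\in O\setminus\{v\}$. Hence, for all $x\in B$ in series $v$,
\begin{align}\label{eq:forest}
g_x=c_ve_{x'},\qquad c_v\ne0,
\end{align}
where $x'\in B$ is the node of series $v'$ at a fixed lag after $x$. Iterating $n\mapsto n'$ from $n\in N$ eventually reaches $A$. Call the first node reached there $\rt(n)$. Nodes of one block follow the same sequence of distinct series with the same lags, so they have distinct roots.

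\begin{lemma}\label{lem:block}
Let $h=h_v\ge1$. Fix $\beta$ at a forest point or outside a null set, and then fix the variables of the other series outside a null set. Then $\Delta$ is irreducible in $\mbR[f_v,d_v]$ and has degree $2h$ in $f_v$.
\end{lemma}
\textbf{Proof:} We claim that the vectors $e_n,g_n$ $(n\in N_v)$ and $u_m$ $(m\in N\setminus N_v)$ are linearly independent. Their Gram determinant is analytic, so it suffices to check this at each forest point with all $d_w=0$ and all $f_w=1$. There they span the same space as $e_n$ $(n\in N_v)$ and $u_m$ $(m\in N)$. The $u_m$ are independent, and their span meets $\ell^2(A)$ only in zero. Modulo this span, $e_n$ is a non-zero multiple of $e_{\rt(n)}$. The roots are distinct, so the claim follows.

Project $e_n,g_n$ orthogonally to all $u_m$ with $m\in N\setminus N_v$, and number the results $e_1,\dots,e_h$, $g_1,\dots,g_h$ in time order. Write $f=f_v$, $d=d_v$ and $e_{h+1}=0$. Up to a positive constant,
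\[
\Delta=\Big\|\bigwedge_{t=1}^h(e_t-d\,e_{t+1}-f\,g_t)\Big\|^2 .
\]
A monomial $f^kd^l$ in the wedge product has $k+l\le h$. If $k=0$ then $l=0$, because the product at $f=0$ is $e_1\wedge\dots\wedge e_h$. So all exponents lie in the triangle $\mT$ with vertices $(0,0)$, $(h,0)$ and $(1,h-1)$. Up to sign, the coefficients at these vertices are
\[
e_1\wedge\dots\wedge e_h,\qquad g_1\wedge\dots\wedge g_h,\qquad e_2\wedge\dots\wedge e_h\wedge g_h ,
\]
and all three are non-zero. The Newton polygon of $\Delta$ is therefore $2\mT$, which gives the degree.

If $h=1$, then $\Delta$ is a positive quadratic in $f$, and so it is irreducible. Let $h\ge2$, and suppose that $\Delta$ is a product of two non-constant real polynomials. By Ostrowski's theorem, the Newton polygon of a product is the Minkowski sum of the polygons of its factors (see \cite{gao}). Every summand of a triangle is a translate of a multiple of that triangle. Both factors have a non-zero constant term, so their polygons are $\lambda\mT$ and $(2-\lambda)\mT$ with $0<\lambda<2$. The vertex $\lambda(1,h-1)$ is integral, so $\lambda=1$.

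Thus $fd^{h-1}$ is a vertex monomial of a factor. It dominates that factor along the curves $(f,d)=(\pm s^{\alpha},s^{\alpha'})$, $s\to\infty$, for suitable $\alpha,\alpha'$. The factor takes both signs, and so has a real zero. This contradicts $\Delta>0$. \done

\subsection{Irreducibility for a component}
\begin{lemma}\label{lem:component}
For every component $\mC$, the polynomial $\Delta_\mC$ is irreducible in $\mbF[\phi]$.
\end{lemma}
\textbf{Proof:} For each $v$ with $h_v\ge1$, exactly one irreducible factor of $\Delta$, counted with multiplicity, involves $f_v$ or $d_v$. Otherwise a generic real specialization would contradict Lemma \ref{lem:block}. Take an irreducible factor of $\Delta_\mC$. Let $N_1\subseteq\mC$ be the union of the blocks whose variables it involves, and let $N_2=N\setminus N_1$. Write $\phi_1,\phi_2$ for the two groups of variables, and
\[
P_{NN}=\begin{pmatrix}P_1(\phi_1)&Q\\Q^T&P_2(\phi_2)\end{pmatrix}.
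\]
We will show that $Q\equiv0$. Then $N_1=\mC$ by connectedness, so $\Delta_\mC$ has no other irreducible factor. Since $\Delta$ is a product of a polynomial in $\phi_1$ and a polynomial in $\phi_2$,
\begin{align}\label{eq:product}
\Delta(\phi_1,\phi_2)\,\Delta(0,0)=\Delta(\phi_1,0)\,\Delta(0,\phi_2)\qquad\text{for every }\beta\in\mW .
\end{align}

\emph{Claim 1: $Q=0$ at every forest point.} First set all $d_v=0$, and let $Y=L_{AN}(I-L_{NN})^{-1}$. Column $n$ of $Y$ has one non-zero entry $\pi_n$, in row $\rt(n)$. It is the product of the factors $c_vf_v$ along the path from $n$ to its root. Hence
\[
\Delta=\det(I+Y^TY)=\prod_{x}F_x,\qquad F_x=1+\sum_{n:\ \rt(n)=x}\pi_n^2 ,
\]
where $x$ runs over the roots. By \eqref{eq:product}, each irreducible factor of $\Delta$ involves only one group of variables. So $F_x=F_x(\phi_1,0)F_x(0,\phi_2)$.

Suppose that nodes of both $N_1$ and $N_2$ have root $x$. Then both factors are non-constant. So there are $n\in N_v\subseteq N_1$ and $m\in N_w\subseteq N_2$ with $n'=m'=x$, and the product contains $f_v^2f_w^2$ with a positive coefficient. But $n$ and $m$ are the only nodes of their blocks with root $x$, and neither lies on the path from the other. So $F_x$ has no such monomial, a contradiction. Nodes of $N_1$ and $N_2$ therefore never share a root.

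Now let the $d_v$ be arbitrary. The vector $u_n$ is supported on $\{n,n^+,n'\}\cap B$. If the supports of $u_n$ and $u_m$ meet for nodes in different blocks, then some nodes of these two blocks share a root. Since $\Xi=0$, Claim 1 follows.

\emph{Claim 2: $Q\equiv0$.} Otherwise, choose $\beta$ with all coordinates non-zero at which $Q$ is a non-zero polynomial matrix. Multiply all coordinates of $\beta$ except those of the witness links by $\lambda\in[0,1]$. At $\lambda=0$ we reach a forest point. By Claim 1, $Q=\lambda^kQ_0+O(\lambda^{k+1})$ for some $k\ge1$ and some non-zero polynomial matrix $Q_0$, which satisfies \eqref{eq:degree}. By \eqref{eq:product}, the function
\[
\log\det(I-P_1^{-1}QP_2^{-1}Q^T)=\log\Delta-\log\det P_1-\log\det P_2
\]
is a sum of a function of $\phi_1$ and a function of $\phi_2$. Divide by $-\lambda^{2k}$ and let $\lambda\to0$. From now on evaluate $P_1,P_2$ at the forest point. The limit $\psi=\tr(P_1^{-1}Q_0P_2^{-1}Q_0^T)$ satisfies
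\begin{align}\label{eq:additive}
\psi(\phi_1,\phi_2)=\psi(\phi_1,0)+\psi(0,\phi_2)-\psi(0,0).
\end{align}

Take blocks $N_v\subseteq N_1$ and $N_w\subseteq N_2$, and fix all variables except $f_v,f_w$ at generic real values. At the forest point $\Delta=\det P_1\det P_2$. By Lemma \ref{lem:block}, $\det P_1$ is irreducible in $(f_v,d_v)$, so its discriminant in $f_v$ is not identically zero. Hence it has $2h_v$ distinct complex zeros $\zeta$ in $f_v$. Likewise $\det P_2$ has $2h_w$ distinct zeros $\zeta'$ in $f_w$. At these zeros the adjugates are symmetric of rank at most one, say $\adj P_1=\xi\xi^T$ and $\adj P_2=\xi'\xi'^T$.

Multiply \eqref{eq:additive} by $\det P_1\det P_2$. This gives a polynomial identity whose right side vanishes at $(\zeta,\zeta')$, and whose left side there equals $(\xi^TQ_0\xi')^2$. So the matrix
\[
Z=(\adj P_1)\,Q_0\,(\adj P_2)
\]
vanishes at all $2h_v\times2h_w$ points $(\zeta,\zeta')$.

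Let $n\in N_v$ and $m\in N_w$. By Cramer's rule, each entry in row $n$ of $(\adj P_1)Q_0$ is the determinant of $P_1$ with column $n$ replaced by a column of $Q_0$. That matrix has $h_v$ rows and $h_v-1$ columns in series $v$. By \eqref{eq:degree}, $Z(n,m)$ has degree at most $2h_v-1$ in $f_v$. In the same way, it has degree at most $2h_w-1$ in $f_w$. Since it vanishes on the grid, it is zero. This holds for all such $v,w$ and generic values of the other variables. So $Z\equiv0$, and hence $Q_0\equiv0$, a contradiction. \done

\subsection{A side that is adjacent to a component has its pole}
Fix a component $\mC$. For $x\in A$, define
\[
\kappa_x=P_{\mC\mC}^{-1}P_{\mC x}.
\]
Thus $-\kappa_x(n)$ is the coefficient of $X_x$ in the projection of $X_n$ on $X_A$. The node $x$ is adjacent to $\mC$ in $\mM$ exactly when $\kappa_x\not\equiv0$. We say that $x$ \emph{has a pole} at $\mC$ if some entry of $\kappa_x$ is not in $\mbF[\phi]$. An adjacent node can fail to have a pole. The next lemma shows that another node on the same side then has one, and it is the only place where the finiteness of $K$ is used.

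\begin{lemma}\label{lem:pole}
If some node of $S$ is adjacent to $\mC$, then some node of $S$ has a pole at $\mC$. The same holds for $S'$.
\end{lemma}
\textbf{Proof:} \emph{Step 1: nodes without a pole.} Let $x\in A$ be in series $v$ and have no pole. By Cramer's rule, $\kappa_x(n)=D_n/\Delta_\mC$, where $D_n$ is the determinant of $P_{\mC\mC}$ with column $n$ replaced by $P_{\mC x}$. For each non-empty block $N_w\subseteq\mC$, Lemma \ref{lem:block} gives $\deg_{f_w}\Delta_\mC=2h_w$. If $n\in N_w$ with $w\ne v$, then \eqref{eq:degree} gives $\deg_{f_w}D_n\le2h_w-1$, so the polynomial $\kappa_x(n)$ is zero. If $n\in N_v\subseteq\mC$, then $\deg_{f_w}D_n\le2h_w$ for every such block $N_w$, and no other $f_w$ occurs. We conclude:
\begin{align}\label{eq:star}
\text{if $x$ has no pole, then $\kappa_x$ vanishes outside $N_v$ and does not depend on any $f_w$.}
\end{align}

\emph{Step 2: the value at $f=0$.} Set all $f_w=0$. Then $X_w(t)=d_wX_w(t-1)+\eta_{(w,t)}$, and $X_A$ and $\eta_A$ span the same space. The projection of $\eta_N$ on this space is $R\eta_A$, where $R=\Xi_{NA}(I+\Xi_{AA})^{-1}$. So, for $x\in A$ in series $v$ and $(w,t)\in\mC$,
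\begin{align}\label{eq:fzero}
-\kappa_x(w,t)\big|_{f=0}=d_w^{\,t-t_w}\,[x=(w,t_w)]+\sum_{t_w<s\le t}d_w^{\,t-s}\Big(R((w,s),x)-d_vR((w,s),x^+)\Big).
\end{align}
The last term is omitted if $x^+\notin A$, and the formula extends to all $\beta\in\mW$ by analyticity. In $R=\sum_{k\ge0}(-1)^k\Xi_{NA}\Xi_{AA}^k$, the $k$th term is homogeneous of degree $k+1$ in the latent variances, and its coefficients have one sign. Hence $R(m,z)\not\equiv0$ exactly when there is a chain $z\leftrightarrow\dots\leftrightarrow m$ with all nodes except $m$ in $A$.

\emph{Step 3: an adjacent node without a pole is confounded.} Let $x\in S$ be adjacent to $\mC$, and let $v$ be its series. We may assume that $x$ has no pole. By \eqref{eq:star}, $\emptyset\ne N_v\subseteq\mC$, and the non-zero vector $\kappa_x$ is given by \eqref{eq:fzero} for all $f$. Comparing coefficients of $f_v^2$ in $P_{\mC x}=P_{\mC\mC}\kappa_x$ gives, for every $\beta\in\mW$,
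\begin{align}\label{eq:gg}
\langle g_n,g_x\rangle=\sum_{m\in N_v}\langle g_n,g_m\rangle\,\kappa_x(m),\qquad n\in N_v .
\end{align}
At a forest point, \eqref{eq:forest} shows that $g_x$ and the $g_n$ are non-zero and pairwise orthogonal. So $\kappa_x=0$ there. Since also $R=0$ there, \eqref{eq:fzero} shows that $x\ne(v,t_v)$. As $\kappa_x\not\equiv0$, there must be $z\in\{x,x^+\}\subseteq A$ and $m\in N_v$ with $R(m,z)\not\equiv0$.

For $w\in O$, let $\mL_w$ be the set of latent series having a directed path to $w$ with latent interior. We claim that $\mL_v\cap\mL_w\ne\emptyset$ for some $w\in O\setminus\{v\}$. Suppose not. Then $\Xi$ has no entries between series $v$ and the other series. By \eqref{eq:fzero}, $\kappa_x$ depends only on $d_v$, the variances of $\mL_v$, and the links from $\mL_v$ into $\mL_v\cup\{v\}$. Give these parameters values with $\kappa_x\ne0$. Give non-zero values to the witness links leading from $v$ to $v'$, and set all other coordinates of $\beta$ to zero. The latent series on those witness links belong to $\mL_{v'}$, and so not to $\mL_v$. Hence \eqref{eq:forest} still holds for $v$, and $\Xi$ vanishes outside series $v$. Now \eqref{eq:gg} again gives $\kappa_x=0$, a contradiction. Fix $w$ as in the claim.

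\emph{Step 4: moving into the past.} By Step 2 there is a chain from $z$ to $m$ with all nodes except $m$ in $A$. Both ends are in series $v$, and $m$ is later than $z$ by some $k\ge1$. Shifted backward by $k,2k,\dots$, the chain lies entirely in $A$. The shifted copies join $z$ to arbitrarily early nodes of series $v$. Since $\mL_v\cap\mL_w\ne\emptyset$, there are also chains in $A$ from $z$ to arbitrarily early nodes of series $w$. As $K$ is finite, one such node $y$ lies outside $K$.

This chain, preceded by the edge $x\to x^+$ if $z=x^+$, is a collider walk in $A$ from $x$ to $y$. In the submodel $f=0$, the set $A$ contains all its ancestors in $O\times\mbZ$. Lemma \ref{lem:ancestral} for that submodel gives $J_A(x,y)\not\equiv0$. So $y\notin S'$, that is, $y\in S$.

Finally, the chain from $y$ through $z$ to $m$ shows that $R(m,y)\not\equiv0$. At $\phi=0$, \eqref{eq:fzero} gives $\kappa_y(m)=-R(m,y)$. Since $m\notin N_w$, statement \eqref{eq:star} applied to $y$ shows that $y$ has a pole. \done

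\subsection{Completing the proof}
Let $x\in S$ and $y\in S'$. Identity \eqref{eq:hyp} reads
\begin{align}\label{eq:sum}
P(x,y)=\sum_\mC\frac{P_{x\mC}\,(\adj P_{\mC\mC})\,P_{\mC y}}{\Delta_\mC}.
\end{align}
By Lemma \ref{lem:component}, the $\Delta_\mC$ are irreducible, and they involve disjoint sets of variables. The left side is a polynomial, so each $\Delta_\mC$ divides its numerator.

Over the field of fractions of the domain $\mbF[\phi]/(\Delta_\mC)$, the symmetric matrix $P_{\mC\mC}$ is singular. Its adjugate therefore has the form $c\,\xi\xi^T$, and $c\,(\xi^TP_{\mC x})(\xi^TP_{\mC y})=0$. It follows that $\Delta_\mC$ divides all entries of $(\adj P_{\mC\mC})P_{\mC x}$ or all entries of $(\adj P_{\mC\mC})P_{\mC y}$. In other words, $x$ and $y$ cannot both have a pole at $\mC$.

By Lemma \ref{lem:pole}, no component is adjacent to both $S$ and $S'$. Every term of \eqref{eq:sum} is then zero, so $\mM$ has no edge between $S$ and $S'$ either. Hence $\mM$ has no path from $S$ to $S'$ inside $B\setminus K=S\cup S'\cup N$.

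Suppose that some walk d-connects a node of $S$ to a node of $S'$ given $K$. Each of its nodes is an ancestor of an endpoint or of a collider, and hence of $A$. So its nodes in $O\times\mbZ$ lie in $B$, and its latent nodes are non-colliders. Cut the walk at its non-colliders in $B$, and discard the pieces with equal ends. The remaining pieces are collider walks in $B$ with ends outside $K$. By Lemma \ref{lem:ancestral}, they give a path in $\mM$ from $S$ to $S'$ inside $B\setminus K$. This contradiction proves the theorem. \done

\section{Proof of Theorem \ref{thm:sample}}\label{app:sample}
\emph{Truncation.} We use the standard decay argument for inverses of band matrices \cite{demko}. The operator $F=I-\Gamma^{-1}/M$ satisfies $0\preceq F\preceq\rho I$ with $\rho=1-M^{-2}$. It vanishes between nodes more than $p$ time steps apart. For any set $D$ of nodes with complement $D^c$, the Schur complement formula gives
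\[
\frac1MJ_D=I-F_{DD}-\sum_{k\ge0}F_{DD^c}(F_{D^cD^c})^kF_{D^cD}.
\]
The term with $h$ factors of $F$ has norm at most $\rho^h$, and its $(x,y)$ entry involves only nodes within $ph$ time steps of $x$. For $x,y\in A_m$ and $ph\le m$, this entry is the same for $D=A$ and $D=A_{2m}$. Therefore
\[
|J_{A_{2m}}(x,y)-J_A(x,y)|\le2M\sum_{h>m/p}\rho^h\le2M^3e^{-m/(pM^2)}\le\tau/2 .
\]

\emph{Estimation.} Every lag used in $\widehat\Gamma$ is less than $r\le T/2$. Each entry of $\widehat\Gamma$ is unbiased and has the form $\xi^TQ\xi$, where $\xi$ is standard Gaussian, $\|Q\|\le2M/T$ and $\|Q\|_F^2\le2M^2/T$. The Hanson--Wright inequality \cite{rv} bounds the probability of a deviation larger than $\epsilon$ by
\[
2\exp\big(-c'\min\{\epsilon^2/\|Q\|_F^2,\ \epsilon/\|Q\|\}\big)
\]
for an absolute constant $c'>0$. Take $\epsilon=\tau/(4M^2r)$ and apply a union bound over the $r^2$ entries. With the stated probability,
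\[
\|\widehat\Gamma-\Gamma_{A_{2m}A_{2m}}\|\le r\epsilon\le\frac1{2M},\qquad\text{and hence}\qquad\|\widehat J-J_{A_{2m}}\|\le2M^2r\epsilon=\frac\tau2 .
\]
Together with the truncation bound, this proves the first statement.

\emph{Consistency.} With $m=\lceil\log^2T\rceil$ and $\tau=T^{-1/4}$, the hypotheses hold for large $T$, and the failure probabilities are summable. By the Borel--Cantelli lemma, almost surely all entries on $A_m$ are eventually within $\tau$ of those of $J_A$. The algorithm then creates no edge outside the concentration graph. By Theorem \ref{thm:main}(a), it answers a d-separated query correctly. For a d-connected query and $\theta\notin\Theta_0$, Theorem \ref{thm:main}(b) provides a finite path avoiding $K$. For large $T$ this path lies in $A_m$ and has $|J_A|>2\tau$ on every edge, so the algorithm finds it. \done

\end{document}
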